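\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\SO}{\mathrm{SO}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ra}{\mathcal{R}_a}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Crit}{Crit}

\title{Weight-Independent Synergistic Warping of\\ Modified Trace Functions on $\SO(3)$ and $\SO(n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies centrally synergistic families obtained by warping a modified trace function, when the warps must be chosen without knowing its weight matrix. First, we give four explicit warps of $\SO(3)$ that work simultaneously for every weight matrix defining a potential function. One gain guarantees any prescribed fraction below one of the largest possible synergistic gap, and three warps cannot serve all weights. Second, we consider angular warping about fixed directions, with a common angle that is continuous in the weights and bounded away from $\pi$. To serve all positive semidefinite weights with eigenvalue ratio $\lambda^G_{\min}/\lambda^G_{\max}\ge\xi$, an order of $\xi^{-3/2}$ directions is necessary and sufficient. Third, on $\SO(n)$ we identify the least number of weight-independent warps with a topological invariant of the oriented $2$-planes in $\R^n$. This number lies between $2^{\lceil\log_2 n\rceil}$ and $2n-2$, and we evaluate it for $n\le10$ and for infinitely many other $n$. Finally, the four warps yield global exponential attitude tracking when the weights vary slowly in a compact set.
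\end{abstract}

\section{Introduction}

The attitude of a rigid body evolves on $\SO(3)$, where no continuous time-invariant feedback can make an equilibrium globally asymptotically stable \cite{Bhat}. Synergistic control overcomes this obstruction within the hybrid framework of \cite{Goebel}. It uses several potential functions and, near an unwanted critical point of the active one, switches to a member with a lower value \cite{MT13}. The family is called central if every member has its minimum at the desired attitude. Non-central designs can be found in \cite{MT13,Lee}.

Central families are usually built from the modified trace function $\Psi_M(X)=\tr(M(I-X))$, where $M$ collects the inertial vectors and their weights. Mayhew and Teel \cite{MT11} introduced angular warping for this purpose. Berkane and Tayebi \cite{BT} characterized when one warping axis suffices and computed the gap. For $M$ a multiple of the identity, six directions were used in \cite{BAT}. The closest work to ours is that of Tong and Cheng \cite{TC}, who covered every positive semidefinite $M$ of rank at least two. They distinguish five spectral cases and select two, four or six directions from an eigenbasis of $M$. They also bound the gap and show that the switching test may be restricted to subsets of the family. Another line of work replaces the finite family by a continuous controller state, which is a scalar in \cite{WT} and a vector in the recent paper \cite{TLWF}.

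In these constructions of finite central families, $M$ is given first and the warps are then fitted to it. However, $M$ changes when a reference vector moves or a sensor is reweighted. Its eigenvectors need not vary continuously, and the number of modes in \cite{TC} can change when two eigenvalues meet. To our knowledge, it has not been determined whether one finite family of warps can serve all weights.

This paper answers that question. First, we construct four warps that change the angle of the error rotation and keep its axis. They make every modified trace function centrally synergistic, with a single gap bound and a switching rule that does not involve $M$ (Theorem~\ref{thm:four}). This reverses the order of the quantifiers in the main result of \cite{TC}. Second, we find the cost of weight-independent directions within the angular warping of \cite{TC}, for a common angle that is continuous in $M$ and bounded away from $\pi$. The required number of directions grows as the power $3/2$ of the condition number, so no finite set serves all weights (Theorem~\ref{thm:axes}). Third, we characterize the least number of weight-independent warps on $\SO(n)$ for every $n\ge2$. In particular, four is optimal on $\SO(3)$ (Theorem~\ref{thm:son}). Finally, we obtain global exponential tracking under slowly varying weights (Proposition~\ref{prop:track}).

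Section~\ref{sec:pre} fixes the notation and states the problem. Section~\ref{sec:main} contains the results, Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:con} concludes. All proofs are in the Appendix.

\section{Preliminaries and Problem Statement}\label{sec:pre}

\subsection{Notation}
We write $\Sp^{n-1}$ for the unit sphere of $\R^n$ and $\mathfrak{so}(n)$ for the skew-symmetric $n\times n$ matrices. For $x\in\R^3$, the matrix $x^\wedge$ is defined by $x^\wedge y=x\times y$. For $A\in\R^{3\times3}$, the vector $\psi(A)$ is defined by $\psi(A)^\wedge=(A-A^\top)/2$, so that $\tr(Ax^\wedge)=-2x^\top\psi(A)$. The rotation by the angle $t$ about $u\in\Sp^2$ is $\Ra(t,u)$. Its unit quaternions are $\pm(\eta,\epsilon)=\pm(\cos\frac t2,u\sin\frac t2)$, and
\begin{equation}\label{eq:quat}
\Ra(t,u)=(\eta^2-|\epsilon|^2)I+2\epsilon\epsilon^\top+2\eta\,\epsilon^\wedge .
\end{equation}
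For nonzero $a,b\in\R^3$, let $\sin\angle(a,b)=|a\times b|/(|a||b|)$. For unit vectors this is the spectral norm of $aa^\top-bb^\top$, so it satisfies the triangle inequality. Distances on $\Sp^2$ are Euclidean, and area on $\Sp^2$ is normalized to one. A cap of radius $r$ then has area $\min\{r^2/4,1\}$.

\subsection{Synergistic potential functions}
A \emph{potential function} on $\SO(n)$, $n\ge2$, is a $\mathcal C^1$ function that vanishes at $I$ and is positive elsewhere. For symmetric $M\in\R^{n\times n}$, let $\sigma(M)$ be the sum of its two smallest eigenvalues, and let
\[
\Psi_M(X)=\tr(M(I-X)).
\]
We call $M$ \emph{admissible} if $\sigma(M)>0$. By \eqref{eq:planes} below, this holds exactly when $\Psi_M$ is a potential function.

Every $X\in\SO(n)$ rotates some mutually orthogonal planes, with orthogonal projectors $\Pi_j$, by angles $\varphi_j\in(0,\pi]$, and fixes their orthogonal complement. We call this a \emph{normal form} of $X$. Let $\mathcal I$ be the compact set of symmetric matrices in $\SO(n)\setminus\{I\}$. Its elements are the matrices $I-2\Pi$, where $\Pi$ is an orthogonal projector of positive even rank. The next lemma is standard; see \cite[Lemma 2]{BT} for $n=3$.

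\begin{lem}\label{lem:trace}
Let $M$ be symmetric.
\begin{enumerate}[1)]
\item In terms of a normal form of $X$,
\begin{equation}\label{eq:planes}
\Psi_M(X)=\sum_j(1-\cos\varphi_j)\tr(M\Pi_j),\qquad \tr(M\Pi_j)\ge\sigma(M).
\end{equation}
\item If $M$ is admissible, the critical points of $\Psi_M$ other than $I$ are the elements of $\mathcal I$ that commute with $M$. The least positive critical value is $2\sigma(M)$.
\end{enumerate}
\end{lem}

For $n=3$, put $G=\tr(M)I-M$, with extreme eigenvalues $\lambda^G_{\min}$ and $\lambda^G_{\max}$. Then $\sigma(M)=\lambda^G_{\min}$, and \eqref{eq:quat} gives
\begin{equation}\label{eq:psiquat}
\Psi_M(X)=2\epsilon^\top G\epsilon .
\end{equation}
The critical points other than $I$ are the half-turns $\Ra(\pi,v)$ about the unit eigenvectors $v$ of $G$.

A \emph{warp} is a $\mathcal C^1$ diffeomorphism of $\SO(n)$ that fixes $I$. A potential function $\Psi$ and a finite family of warps $(\T_q)_{q\in\Q}$ generate the family $V(X,q)=\Psi(\T_q(X))$. We write $V_M$ when $\Psi=\Psi_M$. Let $\Crit(V)$ be the set of pairs $(X,q)$ such that $X$ is critical for $V(\cdot,q)$, that is, such that $\T_q(X)$ is critical for $\Psi$. With $\mathcal A=\{I\}\times\Q$, the \emph{unwanted} critical points are those in $\Crit(V)\setminus\mathcal A$.

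\begin{defn}[\cite{MT13,TC}]
The \emph{synergistic gap} is $\mu_V(X,q)=V(X,q)-\min_{p\in\Q}V(X,p)$. The family $V$ is \emph{centrally synergistic} if
\[
\bar\delta(V):=\inf\{\mu_V(X,q):(X,q)\in\Crit(V)\setminus\mathcal A\}>0 .
\]
Nonempty \emph{comparison sets} $\Q_q\subseteq\Q\setminus\{q\}$ are \emph{valid} for $V$ if the refined gap $V(X,q)-\min_{p\in\Q_q}V(X,p)$ has a positive infimum on $\Crit(V)\setminus\mathcal A$.
\end{defn}

\begin{rem}\label{rem:basic}
A family is centrally synergistic if and only if the sets $\Q_q=\Q\setminus\{q\}$ are valid. For admissible $M$, the set $\Crit(V_M)\setminus\mathcal A$ is compact by Lemma~\ref{lem:trace}, so it suffices to check that the gaps are positive pointwise. Since $\mu_V\le V$, every family of warps satisfies $\bar\delta(V_M)\le2\sigma(M)$.
\end{rem}

\subsection{Problem statement}
Unit inertial vectors $a_i$ with weights $w_i>0$ give the matrix $M=\sum_iw_ia_ia_i^\top$. For $n=3$, it is admissible as soon as two of the vectors are noncollinear.

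\begin{defn}
A finite family of warps is \emph{universal} for a class $\mathcal M$ of admissible matrices if $V_M$ is centrally synergistic for every $M\in\mathcal M$.
\end{defn}

Our aim is to construct universal families with a guaranteed gap and to determine how small they can be.

\section{Main Result}\label{sec:main}

\subsection{Construction of weight-independent warps}
A rotation about a fixed direction generally moves the axis of a half-turn. Whether this lowers $\Psi_M$ depends on $M$. Changing only the angle of the half-turn lowers $\Psi_M$ for every admissible $M$. We therefore use warps that preserve rotation axes. For $c\in\R^3$, define
\begin{equation}\label{eq:shear}
\mathcal S_c(\eta,\epsilon)=\frac{(\eta+c^\top\epsilon,\ \epsilon)}{\sqrt{(\eta+c^\top\epsilon)^2+|\epsilon|^2}} .
\end{equation}
This is a smooth odd map of $\Sp^3$ that fixes $(1,0)$, and $\mathcal S_c\circ\mathcal S_{c'}=\mathcal S_{c+c'}$. Hence it defines a warp of $\SO(3)$. Given a gain $k>0$, take $\Q=\{1,2,3,4\}$ and $\T_q=\mathcal S_{c_q}$, where
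\begin{equation}\label{eq:tetra}
c_1=\tfrac k4(1,1,1),\quad c_2=\tfrac k4(1,-1,-1),\quad c_3=\tfrac k4(-1,1,-1),\quad c_4=\tfrac k4(-1,-1,1).
\end{equation}
Let $D_q(X)=(\eta+c_q^\top\epsilon)^2+|\epsilon|^2>0$. By \eqref{eq:quat}, this function is affine in $X$:
\begin{equation}\label{eq:D}
D_q(X)=1+\tr(N_q(I-X)),\qquad N_q=\tfrac12c_q^\wedge-\tfrac12c_qc_q^\top+\tfrac14|c_q|^2I .
\end{equation}

\begin{thm}\label{thm:four}
For every $k>0$, the four warps given by \eqref{eq:shear} and \eqref{eq:tetra} have the following properties.
\begin{enumerate}[1)]
\item They are universal for the class of all admissible $3\times3$ matrices. For each such $M$,
\begin{equation}\label{eq:gap}
V_M(X,q)=\frac{\Psi_M(X)}{D_q(X)},\qquad \bar\delta(V_M)\ge\frac{k^2}{11+k^2}\,2\sigma(M).
\end{equation}
Equality holds when $(3,-1,-1)$ is an eigenvector of $G$ for $\lambda^G_{\min}$.
\item Let $\Psi$ be a potential function with $\frac{d}{dt}\Psi(\Ra(t,u))>0$ for all $t\in(0,\pi)$ and $u\in\Sp^2$. Then $V(X,q)=\Psi(\T_q(X))$ is centrally synergistic.
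\item Let $\Psi$ be any potential function for which $I$ is an isolated critical point, and let $\Psi_*$ be its least positive critical value. Then
\[
\bar\delta(V)\ge\Psi_*-\max\{\Psi(\Ra(t,u)):0\le t\le2\arctan(4/k),\ u\in\Sp^2\}.
\]
In particular, $V$ is centrally synergistic once $k$ exceeds a threshold that depends on $\Psi$.
\end{enumerate}
\end{thm}

\begin{rem}
Item 1) includes all five cases of \cite{TC}, as well as the indefinite admissible matrices. As $k\to\infty$, the ratio of the gap to the upper bound of Remark~\ref{rem:basic} tends to one, uniformly in $M$. By \eqref{eq:gap}, the lowest member of the family is the one with the largest $D_q$, whatever $M$ is. Item 2) includes the nonquadratic costs $\sum_i\ell_i(|a_i-Xa_i|^2)$, where $\ell_i\in\mathcal C^1$, $\ell_i(0)=0$, $\ell_i'>0$, and two of the $a_i$ are noncollinear. The hypothesis of item 3) is necessary for any family of warps to work, because $\mu_V\le V$.
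\end{rem}

\begin{rem}
The construction has two costs. The derivatives of the warps grow with $k$. Also, \eqref{eq:D} uses $X$ itself, whereas the angular warping of \cite{BT,TC} uses only $MX$. For two noncollinear inertial vectors, $X$ is a linear function of $X^\top a_1$, $X^\top a_2$ and their cross product.
\end{rem}

\subsection{Weight-independent directions for angular warping}
We now ask how far the construction of \cite{TC} can be made independent of the weights. For $\xi\in(0,1)$, let $\mathcal M_\xi$ be the set of nonzero positive semidefinite $3\times3$ matrices with $\lambda^G_{\min}\ge\xi\lambda^G_{\max}$. Fix a finite set $\U=\{u_q:q\in\Q\}\subset\Sp^2$ of distinct directions, and consider
\begin{equation}\label{eq:angular}
V_M(X,q)=\Psi_M\bigl(X\Ra(\theta(X,M),u_q)\bigr).
\end{equation}
The angle may depend on $M$. The directions and the comparison sets may not.

\begin{assum}\label{ass:angle}
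The function $\theta:\SO(3)\times\mathcal M_\xi\to[0,\bar\theta]$ is continuous, where $\bar\theta<\pi$. For each $M\in\mathcal M_\xi$, the function $\theta(\cdot,M)$ is a potential function and $X\mapsto X\Ra(\theta(X,M),u_q)$ is a warp for every $q$.
\end{assum}

\begin{rem}
The angle $\theta=2\arcsin(k_0\Psi_M(X)/(2\lambda^G_{\max}))$ used in \cite{BT,TC}, with a fixed $k_0\in(0,1/\sqrt5)$, satisfies Assumption~\ref{ass:angle} for every $\U$. Indeed, by \cite[Lemmas 1 and 3]{BT}, each of the resulting maps is a local diffeomorphism under which $I$ is the only preimage of $I$. It is therefore a one-sheeted covering of $\SO(3)$. Setting $M=I$ in this formula gives an eligible angle that does not depend on the weights.
\end{rem}

\begin{defn}
Let $\alpha>0$. The pair $(\U,(\Q_q))$ is \emph{$\alpha$-complete} if, for every $q\in\Q$ and every $d\in\Sp^2$, some $p\in\Q_q$ satisfies $\sin\angle(d,u_p-u_q)<\alpha$.
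\end{defn}

In other words, the chords leaving each point of $\U$ approximate every direction. The next lemma gives the size of such configurations.

\begin{lem}\label{lem:chords}
Every $\alpha$-complete pair has $|\U|\ge1/(4\alpha^3)$ and $|\Q_q|\ge1/\alpha^2$ for all $q$. For every $\alpha\in(0,1]$, there is an $\alpha$-complete pair with $|\U|\le621/\alpha^3$ and $|\Q_q|\le1296/\alpha^2$ for all $q$.
\end{lem}

\begin{thm}\label{thm:axes}
Let $\xi\in(0,1)$, $\bar\theta\in(0,\pi)$ and $\chi=\cos(\bar\theta/2)$. Consider the family \eqref{eq:angular}.
\begin{enumerate}[1)]
\item If $(\U,(\Q_q))$ is $\chi\sqrt\xi$-complete, then the sets $\Q_q$ are valid for all $M\in\mathcal M_\xi$ and for every angle satisfying Assumption~\ref{ass:angle}. Such a pair exists with
\[
|\U|\le621\,\chi^{-3}\xi^{-3/2},\qquad|\Q_q|\le1296\,\chi^{-2}\xi^{-1}.
\]
\item If the sets $\Q_q$ are valid for all $M\in\mathcal M_\xi$ and for some angle satisfying Assumption~\ref{ass:angle}, then $(\U,(\Q_q))$ is $\chi^{-1}\sqrt\xi$-complete. Consequently,
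\[
|\U|\ge\tfrac14\chi^3\xi^{-3/2},\qquad|\Q_q|\ge\chi^2\xi^{-1}\quad\text{for all }q .
\]
\end{enumerate}
\end{thm}

\begin{rem}
For fixed $\bar\theta$, the optimal orders are thus $\xi^{-3/2}$ directions and $\xi^{-1}$ comparisons per update. The constants have not been optimized. Letting $\xi\to0$ shows that no finite set of directions serves all the weights treated in \cite{TC} under Assumption~\ref{ass:angle} with a fixed $\bar\theta$. The theorem concerns an angle common to all directions, as in \cite{TC}, and makes no claim about angles that depend on $q$.
\end{rem}

\subsection{The least number of weight-independent warps}
We return to arbitrary warps, now on $\SO(n)$. The oriented $2$-planes of $\R^n$ form the compact manifold
\[
\mathcal G_n=\{yx^\top-xy^\top:x,y\in\Sp^{n-1},\ x^\top y=0\}\subset\mathfrak{so}(n).
\]
The plane of $\Omega\in\mathcal G_n$ has the projector $-\Omega^2$, and $-\Omega$ is the same plane with the opposite orientation. Let $\gamma(n)$ be the least $m$ for which there is a continuous map $f:\mathcal G_n\to\R^m\setminus\{0\}$ with $f(-\Omega)=-f(\Omega)$.

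\begin{thm}\label{thm:son}
Let $n\ge2$.
\begin{enumerate}[1)]
\item A family of warps that is universal for the positive definite matrices has at least $\gamma(n)+1$ members. Comparison sets that are valid for all these matrices satisfy $|\Q_q|\ge\gamma(n)$ for every $q$.
\item For every $\kappa\in(0,1)$, there are $\gamma(n)+1$ smooth warps such that $\bar\delta(V_M)\ge2\kappa\,\sigma(M)$ for every admissible $M$.
\item One has $2^{\lceil\log_2n\rceil}\le\gamma(n)+1\le2n-2$. The lower bound is attained for $n\le10$, and for $n=2^j+1$ and $n=2^j+2$ with $j\ge1$.
\end{enumerate}
\end{thm}

\begin{rem}
The least size of a universal family is therefore exactly $\gamma(n)+1$, and a nearly maximal gap requires no additional member. The first values are as follows.
\[
\begin{array}{c|ccccccccc}
n&2&3&4&5&6&7&8&9&10\\\hline
\gamma(n)+1&2&4&4&8&8&8&8&16&16
\end{array}
\]
In particular, the family of Theorem~\ref{thm:four} is a smallest universal family. The estimates in item 3) come from classical arguments, namely Hopf's theorem \cite{Hopf} and standard nonsingular bilinear maps. The new part is the identification in items 1) and 2).
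\end{rem}

\subsection{Application to attitude tracking}
Consider the rigid body $\dot R=R\omega^\wedge$, $J\dot\omega=-\omega^\wedge J\omega+\tau$, with $J$ symmetric positive definite. The reference satisfies $\dot R_d=R_d\omega_d^\wedge$, where $\omega_d$ is locally Lipschitz and $|\omega_d|\le c_\omega$. Put $X=RR_d^\top$ and $\tilde\omega=\omega-\omega_d$, and let the weight matrix $M=M(t)$ vary with time. We use the proportional-derivative law of \cite{TC} with the family \eqref{eq:gap}:
\begin{equation}\label{eq:torque}
\tau=\omega_d^\wedge J\omega+J\dot\omega_d-k_1R_d^\top\rho-k_2\tilde\omega,\qquad
\rho=\frac{\psi(MX)-V_M(X,q)\,\psi(N_qX)}{D_q(X)} .
\end{equation}
Here $\rho$ is the gradient term: for fixed $M$ and $q$, one has $\dot V_M=2w^\top\rho$ along $\dot X=Xw^\wedge$. Choose $\nu$ with $11/(11+k^2)<\nu<1$, and switch according to
\begin{equation}\label{eq:switch}
\begin{cases}
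\dot q=0,&D_q(X)\ge\nu\max_pD_p(X),\\
q^+\in\arg\max_pD_p(X),&D_q(X)\le\nu\max_pD_p(X).
\end{cases}
\end{equation}
This rule does not involve $M$. Solutions are understood as in \cite{Goebel} and are parametrized by the time $t$ and the number of jumps $j$.

\begin{prop}\label{prop:track}
Fix $J$, $c_\omega$, gains $k,k_1,k_2>0$, a number $\nu$ as above, and a compact set $\mathcal M$ of admissible $3\times3$ matrices. There are $r,a,K>0$ with the following property. For every $\mathcal C^1$ curve $M:[0,\infty)\to\mathcal M$ with $\|\dot M\|\le r$, every maximal solution of the closed loop exists for all $t\ge0$, jumps finitely often, and satisfies
\[
E(t,j)\le Ke^{-at}E(0,0),\qquad E:=\tr(I-X)+|\tilde\omega|^2 .
\]
\end{prop}

The eigenvalues of $M(t)$ may cross, and its eigenvectors may rotate indefinitely.

\section{Examples}\label{sec:ex}

\subsection{A repeated eigenvalue}
For $M=\mathrm{diag}(0.2,0.4,0.4)$, the four-member family of \cite{TC} has a reported refined gap of $0.0712$. The gain used there is $0.465$, and its permitted range ends near $0.516$.

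Here $G=\mathrm{diag}(0.8,0.6,0.6)$. The quantity $\max_p((c_p-c_q)^\top v)^2$ equals $k^2/4$ for $v=(1,0,0)$, and its minimum over the unit vectors orthogonal to $(1,0,0)$ is $k^2/8$. By \eqref{eq:exact} in the Appendix, the warps of Theorem~\ref{thm:four} give
\[
\bar\delta(V_M)=\frac{1.2\,k^2}{8+k^2}.
\]
This equals $0.4$ for $k=2$ and $0.8$ for $k=4$, while no family of warps can exceed $1.2$. These figures compare gaps only, and not control effort.

\subsection{A moving reference vector}
Let $M=a_1a_1^\top+a_2a_2^\top$, where the unit vectors $a_1,a_2$ make an angle $\beta\in(0,\pi)$. The eigenvalues of $M$ are $0$ and $1\pm\cos\beta$. The rule of \cite{TC} gives two directions for $\beta\ne\pi/2$ and six for $\beta=\pi/2$. Theorem~\ref{thm:four} uses the same four warps for every $\beta$, with a gap of at least $2(1-|\cos\beta|)k^2/(11+k^2)$. Proposition~\ref{prop:track} applies to every sufficiently slow motion of the two vectors that keeps $\beta$ in a fixed compact subinterval of $(0,\pi)$.

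\section{Conclusion}\label{sec:con}
Four axis-preserving warps make all modified trace functions with admissible weights on $\SO(3)$ centrally synergistic, and no smaller family does. Angular warping with a common angle bounded away from $\pi$ needs an order of $\xi^{-3/2}$ directions to serve the class $\mathcal M_\xi$. On $\SO(n)$, the smallest universal family has $\gamma(n)+1$ members. We have not evaluated $\gamma(n)$ for every $n$, nor found the best weight-independent gap under a bound on the derivatives of the warps.

\appendix

\section{Proof of Lemma \ref{lem:trace}}
The symmetric part of $I-X$ is $\sum_j(1-\cos\varphi_j)\Pi_j$, which gives the equality in \eqref{eq:planes}. In an eigenbasis of $M$, the diagonal entries of $\Pi_j$ lie in $[0,1]$ and add up to two. Hence $\tr(M\Pi_j)\ge\sigma(M)$, with equality for the plane of two eigenvectors belonging to the two smallest eigenvalues.

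A point $X$ is critical if and only if $\tr(MX\Omega)=0$ for all $\Omega\in\mathfrak{so}(n)$, that is, $MX=X^\top M$. This implies $XM=MX^\top$, so $A=X-X^\top$ satisfies $MA+AM=0$. In an eigenbasis of $M$, this reads $(\lambda_i+\lambda_j)A_{ij}=0$, and admissibility gives $A=0$. Thus $X$ is symmetric and commutes with $M$. The converse is immediate. The least positive critical value follows from item 1) and its equality case. \qed

\section{Proof of Theorem \ref{thm:four}}
\emph{Item 1).} The formula for $V_M$ follows from \eqref{eq:psiquat} and \eqref{eq:shear}. Let $v\in\Sp^2$ and $\T_q(Y)=\Ra(\pi,v)$. A quaternion of $Y$ is proportional to $(-c_q^\top v,v)$, so a quaternion of $\T_p(Y)$ is proportional to $((c_p-c_q)^\top v,v)$. Therefore
\begin{equation}\label{eq:ratio}
\max_p\frac{D_p(Y)}{D_q(Y)}=1+m_q(v),\qquad m_q(v):=\max_p\bigl((c_p-c_q)^\top v\bigr)^2 .
\end{equation}
We claim that
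\begin{equation}\label{eq:eleven}
m_q(v)\ge k^2/11\qquad\text{for all }q\in\Q,\ v\in\Sp^2 .
\end{equation}
The sign changes of two coordinates permute the vectors \eqref{eq:tetra} transitively, so we may take $q=1$. With $y=(v_2+v_3,\,v_1+v_3,\,v_1+v_2)$,
\[
m_1(v)=\frac{k^2}{4}\max_iy_i^2,\qquad |v|^2=|y|^2-\tfrac14(y_1+y_2+y_3)^2 .
\]
The last expression is a positive definite quadratic form in $y$. Its maximum on the cube $[-1,1]^3$ is attained at a vertex and equals $3-\frac14=\frac{11}{4}$. Hence $\max_iy_i^2\ge4/11$, which proves \eqref{eq:eleven}. Equality holds for $q=1$ and $v=(3,-1,-1)/\sqrt{11}$.

The pair $(Y,q)$ is an unwanted critical point of $V_M$ exactly when $Gv=\lambda v$ for some $\lambda$, and every unwanted critical point arises in this way. Then $V_M(Y,q)=2\lambda$, and \eqref{eq:ratio} gives
\begin{equation}\label{eq:exact}
\mu_{V_M}(Y,q)=2\lambda\,\frac{m_q(v)}{1+m_q(v)} .
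\end{equation}
Since $\lambda\ge\sigma(M)$, the bound in \eqref{eq:gap} and its equality case follow.

\emph{Item 2).} By hypothesis, the critical points of $\Psi$ other than $I$ form a closed subset of the half-turns. Hence $\Crit(V)\setminus\mathcal A$ is compact. Let $\T_q(Y)=\Ra(\pi,v)$. By \eqref{eq:eleven}, there is $p$ with $(c_p-c_q)^\top v\ne0$. Then $\T_p(Y)=\Ra(t,\pm v)$ for some $t\in(0,\pi)$. Since $\Ra(\pi,v)=\Ra(\pi,-v)$, monotonicity gives $V(Y,p)<V(Y,q)$. By compactness, $\bar\delta(V)>0$.

\emph{Item 3).} The critical points of $\Psi$ other than $I$ form a nonempty compact set, so $\Psi_*$ exists. From $\sum_pc_p=0$ and $\frac14\sum_pc_pc_p^\top=\frac{k^2}{16}I$, we get
\[
\frac14\sum_p(\eta+c_p^\top\epsilon)^2=\eta^2+\frac{k^2}{16}|\epsilon|^2 .
\]
Thus, for every $X$, some $p$ satisfies $|\eta+c_p^\top\epsilon|\ge k|\epsilon|/4$. The rotation angle of $\T_p(X)$ is then at most $2\arctan(4/k)$. Since $V\ge\Psi_*$ at the unwanted critical points, the bound follows. The subtracted maximum tends to $\Psi(I)=0$ as $k\to\infty$. \qed

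\section{Proof of Lemma \ref{lem:chords}}
\emph{Lower bounds.} They are trivial for $\alpha\ge1$, so let $\alpha<1$. For $w\ne0$, the set of $d\in\Sp^2$ with $\sin\angle(d,w)<\alpha$ has area $1-\sqrt{1-\alpha^2}\le\alpha^2$. Hence $|\Q_q|\ge1/\alpha^2$. The bound on $|\U|$ rests on two observations.

First, every $z\in\Sp^2$ is within $2\alpha$ of $\U$. To see this, let $z\notin\U$ and take any $u\in\U$. There is $u'\in\U\setminus\{u\}$ with $\sin\angle(z-u,u'-u)<\alpha$. The three distinct points $z,u,u'$ lie on a circle of radius at most one, so the law of sines gives $|z-u'|<2\alpha$.

Second, every $u\in\U$ has at least $1/\alpha$ points of $\U$ within $2\alpha$. For $d\perp u$ and $u'\in\Sp^2\setminus\{u\}$,
\[
\sin\angle(d,u'-u)\ge\frac{|u^\top(u'-u)|}{|u'-u|}=\frac{|u'-u|}{2}.
\]
Thus a direction $d\perp u$ can be approximated only by chords to points within $2\alpha$ of $u$. The lines through the origin orthogonal to $u$ form a circle of length $\pi$. Those approximated by one chord lie in an arc of length $2\arcsin\alpha\le\pi\alpha$, centered at the projection of the chord. Hence at least $1/\alpha$ such chords are needed.

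It follows that every cap of radius $4\alpha$ contains at least $1/\alpha$ points of $\U$. Averaging over the center of the cap gives $4\alpha^2|\U|\ge1/\alpha$.

\emph{Upper bounds.} Put $h=\alpha/3\le1/3$, so that $2\sin h\ge\sqrt3\,h$. Let $\Gamma$ be the set of points of $\Sp^2$ having a coordinate in $h\mathbb Z$. It is a union of at most $3(2/h+1)$ circles, some possibly reduced to points. Place $\lceil\pi/h^2\rceil$ equally spaced points on each circle, and let $\U$ be the resulting set. Every point of $\Gamma$ is within $h^2$ of $\U$, and
\[
|\U|\le3(2+h)(\pi+h^2)h^{-3}\le23h^{-3}=621\alpha^{-3}.
\]

Let $u\in\U$ and $d\in\Sp^2$. After changing the sign of $d$ if necessary, write $d=e\cos\beta-u\sin\beta$, with a unit vector $e\perp u$ and $\beta\in[0,\pi/2]$. The curve $z(t)=u\cos2t+e\sin2t$ satisfies
\[
z(t)-u=2\sin t\,(e\cos t-u\sin t).
\]
The points $z(\beta+h)$ and $z(\beta+2h)$ are at distance $2\sin h\ge\sqrt3\,h$, so they differ by at least $h$ in some coordinate. Hence $z(t)\in\Gamma$ for some $t\in[\beta+h,\beta+2h]$. Choose $u'\in\U$ with $|u'-z(t)|\le h^2$. Since $h\le t\le\pi-h$, we have $|z(t)-u|\ge\sqrt3\,h>h^2$. Thus $u'\ne u$, and
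\[
\sin\angle(d,u'-u)\le\sin(t-\beta)+\frac{h^2}{|z(t)-u|}\le2h+\frac h{\sqrt3}<2.6\,h .
\]

Finally, take a maximal $(h/3)$-separated subset of $\Sp^2$. Every point of the sphere is within $h/3$ of it. It has at most $144/h^2=1296/\alpha^2$ elements, because the open caps of radius $h/6$ around them are disjoint. For $u=u_q$, select one point $u'$ as above for each $d$ in this subset, and let $\Q_q$ consist of their indices. Every direction is then approximated with sine less than $2.6\,h+h/3<\alpha$. \qed

\section{Proof of Theorem \ref{thm:axes}}
Fix $q$. For $t\in[0,\bar\theta]$, define $L_t=\cos(t/2)I-\sin(t/2)u_q^\wedge$. Since $L_t^\top L_t=I-\sin^2(t/2)u_qu_q^\top$, the restriction of $L_t$ to any plane has singular values $s_1\ge s_2$ in $[\chi,1]$. This restriction multiplies areas by $s_1s_2$ and lengths by factors in $[s_2,s_1]$. Hence, for nonzero $a,b$,
\begin{equation}\label{eq:distort}
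\chi\sin\angle(a,b)\le\sin\angle(L_ta,L_tb)\le\chi^{-1}\sin\angle(a,b).
\end{equation}

Let $(Y,q)$ be an unwanted critical point of $V_M$, and put $t=\theta(Y,M)$. Then $Y\Ra(t,u_q)=\Ra(\pi,v)$ with $Gv=\lambda v$, and $t>0$ because $Y\ne I$. As in \cite{TC}, we consider the relative rotation $\Ra(t,u_q)^\top\Ra(t,u_p)$ for $p\ne q$. Its quaternion $(w_0,w)$ has the vector part
\[
w=\sin(t/2)\,L_t(u_p-u_q)\ne0 .
\]
The quaternion of $Y\Ra(t,u_p)$ is the product $(0,v)(w_0,w)$, whose vector part is $w_0v+v\times w$. Using \eqref{eq:psiquat}, $Gv=\lambda v$ and $w_0^2=1-|w|^2$, we obtain
\begin{equation}\label{eq:diff}
V_M(Y,q)-V_M(Y,p)=2\lambda|w|^2-2(v\times w)^\top G(v\times w).
\end{equation}

\emph{Item 1).} Apply completeness to the direction of $L_t^{-1}v$. By \eqref{eq:distort}, this gives $p\in\Q_q$ with $\sin\angle(v,w)<\sqrt\xi$. The right side of \eqref{eq:diff} is then at least
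\[
2|w|^2\bigl(\lambda^G_{\min}-\lambda^G_{\max}\sin^2\angle(v,w)\bigr)>0 .
\]
Validity follows from Remark~\ref{rem:basic}, and the counts follow from Lemma~\ref{lem:chords}.

\emph{Item 2).} Fix $q$ and $d\in\Sp^2$. For $t\in[0,\bar\theta]$, set
\[
v_t=\frac{L_td}{|L_td|},\qquad M_t=\frac\xi2I+(1-\xi)v_tv_t^\top .
\]
The associated matrix is $G_t=I-(1-\xi)v_tv_t^\top$, with eigenvalues $\xi,1,1$. Hence $M_t\in\mathcal M_\xi$. By Assumption~\ref{ass:angle}, the equation
\[
Y\Ra(\theta(Y,M_t),u_q)=\Ra(\pi,v_t)
\]
has a unique solution $Y_t$. The map $t\mapsto Y_t$ has a closed graph and takes values in a compact space, so it is continuous. The continuous map $t\mapsto\theta(Y_t,M_t)$ of $[0,\bar\theta]$ into itself therefore has a fixed point, which we denote by $t$.

For this $t$, the pair $(Y_t,q)$ is an unwanted critical point of $V_{M_t}$, and \eqref{eq:diff} applies with $v=v_t$ and $\lambda=\xi$. Its right side equals $2(\xi|w|^2-|v_t\times w|^2)$. By validity, this is positive for some $p\in\Q_q$, which means that
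\[
\sin\angle\bigl(L_td,L_t(u_p-u_q)\bigr)<\sqrt\xi .
\]
Now \eqref{eq:distort} gives $\sin\angle(d,u_p-u_q)<\chi^{-1}\sqrt\xi$. The counts follow from Lemma~\ref{lem:chords}. \qed

\section{Proof of Theorem \ref{thm:son}}
We prove item 3) before item 2), which uses it.

\emph{Item 1).} Suppose that the sets $\Q_q$ are valid for every positive definite $M$, and fix $q$. For $\Omega\in\mathcal G_n$ and $p\in\Q_q$, define
\[
\Pi=-\Omega^2,\qquad S=I-2\Pi,\qquad Z_p=\T_p(\T_q^{-1}(S)),\qquad f_p(\Omega)=\tr(\Omega^\top Z_p).
\]
The map $f=(f_p)_{p\in\Q_q}$ is continuous. It is odd because $S$ is unchanged when $\Omega$ changes sign. We show that it has no zero.

For $s\in(0,1)$, the matrix $M_s=I-(1-s)\Pi$ is positive definite and commutes with $S$. Thus $(\T_q^{-1}(S),q)$ is an unwanted critical point of $V_{M_s}$, with value $4s$. By validity, some $p\in\Q_q$ satisfies
\begin{equation}\label{eq:rigid}
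\tr\bigl((I-\Pi)(I-Z_p)\bigr)+s\tr\bigl(\Pi(I-Z_p)\bigr)<4s .
\end{equation}
Since $\Q_q$ is finite, one index $p$ satisfies \eqref{eq:rigid} along a sequence $s\to0$. Both traces are nonnegative, because $x^\top(I-Z_p)x=|x-Z_px|^2/2$ for all $x$. The first trace must therefore vanish, so $Z_p$ fixes $\ker\Pi$ pointwise. Hence $Z_p=\exp(\varphi\Omega)$ for some $\varphi$.

The strict inequality in \eqref{eq:rigid} excludes $Z_p=S$. Also $Z_p\ne I$, since $\T_p\circ\T_q^{-1}$ is a bijection fixing $I$. Thus $f_p(\Omega)=2\sin\varphi\ne0$. This proves $|\Q_q|\ge\gamma(n)$. Taking $\Q_q=\Q\setminus\{q\}$ gives $|\Q|\ge\gamma(n)+1$.

\emph{Item 3).} Let $f:\mathcal G_n\to\R^m\setminus\{0\}$ be continuous and odd. For $x,y\in\Sp^{n-1}$, put $\varrho=\sqrt{1-(x^\top y)^2}$ and
\[
F(x,y)=\Bigl(x^\top y,\ \varrho\,f\bigl((yx^\top-xy^\top)/\varrho\bigr)\Bigr),
\]
where the second component is zero if $\varrho=0$. The map $F$ is continuous, has no zero, and is odd in each variable.

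Hopf's theorem \cite{Hopf} states that a continuous map $\Sp^{n-1}\times\Sp^{n-1}\to\Sp^m$ that is odd in each variable can exist only if $(a+b)^{m+1}=0$ in $\mathbb F_2[a,b]/(a^n,b^n)$. We apply it to $F/|F|$. Let $2^{\ell-1}<n\le2^\ell$. All binomial coefficients of order $2^\ell-1$ are odd, so $(a+b)^{2^\ell-1}$ contains the nonzero monomial $a^{2^{\ell-1}}b^{2^{\ell-1}-1}$. Therefore $m+1\ge2^\ell$.

For the upper bounds, let $g:\R^n\times\R^n\to\R^m$ be an alternating bilinear map that is nonzero on linearly independent pairs. Then $f(yx^\top-xy^\top)=g(x,y)$ is well defined, continuous and odd, so $\gamma(n)\le m$. We use three such maps.
\begin{itemize}
\item Take the $2n-3$ forms $g_l(x,y)=\sum_{i<j,\ i+j=l}(x_iy_j-x_jy_i)$, $3\le l\le2n-1$. A change of basis of the plane of an independent pair multiplies $g$ by a nonzero scalar. We may thus assume that the first nonzero entries of $x$ and $y$ have indices $i_0<j_0$. Then $g_{i_0+j_0}=x_{i_0}y_{j_0}\ne0$. Hence $\gamma(n)+1\le2n-2$.
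\item For even $n\ge4$, identify $\R^n$ with $\mathbb C^{n/2}$. The same construction over $\mathbb C$ gives $2n-6$ real forms that vanish together only on complex-dependent pairs. Add the form $\operatorname{Im}(x^*y)$, which is nonzero if $x\ne0$ and $y=\zeta x$ with $\zeta\notin\R$. Hence $\gamma(n)+1\le2n-4$.
\item For $n\le8$, embed $\R^n$ isometrically in the octonions and take $g(x,y)=\operatorname{Im}(\bar xy)\in\R^7$. This is a unit vector for orthonormal $x,y$. Hence $\gamma(n)+1\le8$.
\end{itemize}
The first bound matches the lower bound for $n=2$ and $n=2^j+1$, the second for $n=2^j+2$, and the third for $5\le n\le8$. These cases include all $n\le10$.

\emph{Item 2).} Let $m=\gamma(n)$, and let $f:\mathcal G_n\to\R^m\setminus\{0\}$ be continuous and odd. By item 3), $m\ge n-1$.

\emph{Step 1: choice of the generators.} We construct smooth maps $B_1,\dots,B_m:\SO(n)\to\mathfrak{so}(n)$ such that
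\begin{equation}\label{eq:nonzero}
\max_i\|\Pi B_i(S)\Pi\|>0\qquad\text{for every }S=I-2\Pi\in\mathcal I .
\end{equation}
If $\Pi$ has rank two, write $\Pi=-\Omega^2$ with $\Omega\in\mathcal G_n$, and set $B_i(S)=f_i(\Omega)\Omega$. This does not depend on the sign of $\Omega$, is continuous in $S$, and satisfies \eqref{eq:nonzero}.

Higher ranks occur only for $n\ge4$. Consider the tuples $(P,A_1,\dots,A_m)$, where $P\subseteq\R^n$ is a four-dimensional subspace and each $A_i\in\mathfrak{so}(n)$ satisfies $x^\top A_iy=0$ for all $x,y\in P$. They form a vector bundle over the Grassmannian, of total dimension
\[
4(n-4)+m(\dim\mathfrak{so}(n)-6)<m\dim\mathfrak{so}(n).
\]
Its projection to $\mathfrak{so}(n)^m$ thus has measure zero. Choose $(A_1,\dots,A_m)$ outside this projection, and set $B_i(S)=A_i$ whenever $\Pi$ has rank at least four. Then \eqref{eq:nonzero} holds on all of $\mathcal I$.

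The rank is locally constant on $\mathcal I$, so each $B_i$ is continuous there. Extend $B_i$ to $\SO(n)$ by Tietze's theorem, and approximate the extension uniformly by a smooth map. Since $\mathcal I$ is compact, a sufficiently close approximation preserves \eqref{eq:nonzero}.

\emph{Step 2: flows that preserve fixed subspaces.} Let $\Q=\{0,\dots,m\}$, $W_0=0$, and
\[
W_i(X)=(I-X)B_i(X)(I-X),\qquad1\le i\le m .
\]
The matrix $X^\top W_i(X)=-(I-X)^\top B_i(X)(I-X)$ is skew-symmetric, so $W_i$ is a vector field on $\SO(n)$. Its flow $\phi_i^t$ consists of smooth warps. Along a trajectory and for a fixed $x\in\R^n$, the vector $y=(I-X)x$ solves the linear equation $\dot y=-(I-X)B_i(X)y$. Hence the flow preserves $\ker(I-X)$.

For $S=I-2\Pi\in\mathcal I$, we have $W_i(S)=4\Pi B_i(S)\Pi$. By \eqref{eq:nonzero}, the matrices $W_0(S),\dots,W_m(S)$ are not all equal. By compactness, $\max_p\|W_p(S)-W_q(S)\|$ has a positive lower bound over $q\in\Q$ and $S\in\mathcal I$. Moreover, uniformly in $S$,
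\[
Z_{pq}(S):=\phi_p^t(\phi_q^{-t}(S))=S+t\,(W_p(S)-W_q(S))+O(t^2).
\]
We can therefore fix a small $t>0$ such that, for every $q$ and $S$, some $p$ satisfies $Z_{pq}(S)\ne S$.

The matrices $Z_{pq}(S)$ and $S$ have the same fixed subspace. A normal form of $Z_{pq}(S)$ thus has $\sum_j\Pi_j=\Pi$, and
\[
\tr Z_{pq}(S)-\tr S=2\sum_j(1+\cos\varphi_j).
\]
This is positive unless $Z_{pq}(S)=S$. By compactness, its maximum over $p$ has a positive lower bound over $q$ and $S$. The sum has at most $n/2$ terms. Hence there is $\bar\varphi<\pi$ such that, for every $q$ and $S$, some $Z_{pq}(S)$ has an angle $\varphi_j\le\bar\varphi$.

\emph{Step 3: enlarging the gap.} For $|s|<1$, consider the classical M\"obius map $C_s(X)=(X+sI)(I+sX)^{-1}$. It keeps the fixed subspace and the planes of a normal form. It keeps the angle $\pi$, and replaces each angle $\varphi<\pi$ by the angle $\varphi'$ with
\[
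\tan\frac{\varphi'}2=\frac{1-s}{1+s}\tan\frac\varphi2 .
\]
Thus $C_s$ is a smooth warp with inverse $C_{-s}$, and it fixes $\mathcal I$ pointwise. Choose $s$ so close to one that the image $\bar\varphi'$ of $\bar\varphi$ satisfies $1+\cos\bar\varphi'\ge2\kappa$. Define $\T_q=C_s\circ\phi_q^t$. None of these choices involves $M$.

Let $M$ be admissible and let $(Y,q)$ be an unwanted critical point of $V_M$. Then $\T_q(Y)=S\in\mathcal I$, so $\phi_q^t(Y)=S$ and $\T_p(Y)=C_s(Z_{pq}(S))$. For the index $p$ given by Step 2, \eqref{eq:planes} and $\sum_j\Pi_j=\Pi$ yield
\[
V_M(Y,q)-V_M(Y,p)=\sum_j(1+\cos\varphi_j')\tr(M\Pi_j)\ge2\kappa\,\sigma(M).
\]
This completes the proof. \qed

\section{Proof of Proposition \ref{prop:track}}
We adapt the cross-term Lyapunov argument of \cite[Theorem 2]{BAT}. Take $r\le1$. Below, $C$ denotes positive constants that depend only on the data fixed in the proposition. With $V=V_{M(t)}(X,q)$ and $e=R_d^\top\rho$, the flows satisfy
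\[
\dot X=X(R_d\tilde\omega)^\wedge,\qquad J\dot{\tilde\omega}=(J\omega)^\wedge\tilde\omega-k_1e-k_2\tilde\omega .
\]

\emph{Step 1: estimates.} By \eqref{eq:psiquat}, \eqref{eq:gap} and the compactness of $\mathcal M$,
\[
C^{-1}\tr(I-X)\le V\le C\tr(I-X).
\]
The function $\rho$ is smooth in $X$, linear in $M$, and zero at $X=I$. Hence $|e|^2\le CV\le C$.

By \eqref{eq:ratio}, \eqref{eq:eleven} and the choice of $\nu$, the rotation $\T_q(X)=\Ra(\varphi,u)$, $\varphi\in[0,\pi]$, is never a half-turn on the flow set. By compactness, $\varphi$ is bounded away from $\pi$ there. Now $\frac{d}{d\varphi}\Psi_M(\Ra(\varphi,u))=u^\top Gu\,\sin\varphi$, and $\T_q^{-1}$ has a bounded differential. Hence $\sin\varphi\le C|e|$, which gives $V\le C|e|^2$ on the flow set. Since $V$ and $\rho$ are linear in $M$, during flows we have
\begin{equation}\label{eq:flowest}
\dot V\le2e^\top\tilde\omega+Cr|e|^2,\qquad|\dot e|\le C(|e|+|\tilde\omega|).
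\end{equation}
Since $D_p(I)=1$ for all $p$, the jump set is bounded away from $X=I$. Thus $V\ge V_0$ on it, for a constant $V_0>0$. Each jump gives $V^+\le\nu V$.

\emph{Step 2: large velocities.} Let $H=\tilde\omega^\top J\tilde\omega$. It is unchanged by jumps, and $\dot H=-2k_1e^\top\tilde\omega-2k_2|\tilde\omega|^2$. Since $e$ is bounded, there are $H_0,a_0>0$ such that $\dot H\le-a_0H$ whenever $H\ge H_0$. Thus $\tilde\omega$ is bounded along each solution, and $\{H\le H_0\}$ is forward invariant.

After a jump, the ratio $D_q/\max_pD_p$ must fall from $1$ to $\nu$ before the next jump. As $\dot X$ is bounded, each solution has a positive dwell time. The closed flow and jump sets cover the state space and solutions are bounded, so every maximal solution exists for all $t\ge0$. It reaches $\{H\le H_0\}$ in finite time. Before that time, $C^{-1}H\le E\le CH$ because $\tr(I-X)\le4$, and so $E(t,j)\le Ce^{-a_0t}E(0,0)$.

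\emph{Step 3: the set $\{H\le H_0\}$.} Let $U=k_1V+H+b\,e^\top J\tilde\omega$ with $b>0$. For small $b$, we have $C^{-1}E\le U\le CE$. By \eqref{eq:flowest} and the bounds on $e$ and $\omega_d$, during flows
\[
\dot U\le-2k_2|\tilde\omega|^2-bk_1|e|^2+Cb\bigl(|\tilde\omega|^2+|e||\tilde\omega|\bigr)+Cr|e|^2 .
\]
At jumps, $U^+-U\le-k_1(1-\nu)V_0+Cb$. Choose first $b$ and then $r$ sufficiently small. Then $U$ does not increase at jumps, and Young's inequality gives
\[
\dot U\le-k_2|\tilde\omega|^2-\tfrac12bk_1|e|^2\le-a_1U
\]
for some $a_1>0$. Together with Step 2, this proves the estimate with $a=\min\{a_0,a_1\}$. Finally, $X\to I$, so no jump occurs after some finite time. By the dwell time, the number of jumps is finite. \qed

\end{document}
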